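# A short proof of the risk expansion for kernel modal clustering, with a missing term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal clustering divides the real line at the local minima of a density, and a kernel estimate of this partition is judged by the probability mass that it misclassifies. Casa, Chacón and Menardi stated an asymptotic formula for the expectation of this mass, deducing it from the $L^p$ theory of mode estimators. We give a direct proof from the Dvoretzky–Kiefer–Wolfowitz inequality, the mean value theorem and the central limit theorem. It needs fewer assumptions and reveals one further term, the expected mass of the spurious clusters in the tails. That term can dominate, so the original statement is false as printed. Outside a degenerate case, the stated equivalence holds exactly when the new term is negligible. We verify this under a tail condition with a sharp exponent, which covers normal mixtures.

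## 1 Introduction

Density-based clustering gives the search for groups a population target. In its modal version the target is the partition of the sample space into the basins of attraction of the density modes [4]. A kernel density estimate induces a partition of the same kind, and the mass on which the two disagree is a natural loss for choosing the bandwidth.

The main result of Casa, Chacón and Menardi [3, Theorem 1] is an asymptotic equivalent for the expectation of this loss in one dimension. It underlies their bandwidth selectors, and it has since been used to compare kernels [13, Section 5.3]. Its proof, the only one we know, is brief because the work is done elsewhere. It takes the number of estimated minima from a consistency theorem of Chacón [4], their almost sure convergence from Romano [11], and their mean absolute error from the analysis of mode estimation by Grund and Hall [7].

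Our proof uses none of these results. Since the loss is bounded, it is enough to understand it on one event of high probability. On that event, the mass misclassified at a minimum is a nearly constant multiple of the absolute estimated slope at the *true* minimum. This slope is a sum of independent variables, so no moment theory for the estimated minima is needed.

The argument also shows that the statement has to be corrected: its hypotheses do not imply its conclusion. We prove the correct expansion under weaker hypotheses, and then determine when it reduces to the original formula. Throughout, [3] refers to the arXiv version of January 2019. We have not compared its wording with that of the journal version.

Section 2 fixes the setting. Section 3 states the expansion and its consequences, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in Appendix A.

## 2 Background

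Let $X_1,\dots,X_n$ be independent with density $f$, distribution function $F$ and law $P$, and let
$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$
We make the following assumptions.

- **(A1)** The density $f$ vanishes outside an open interval $I$, possibly $\mathbb R$, and is $C^2$ on $I$. Its critical points in $I$ are nondegenerate and consist of $r\ge2$ maxima $M_j$ and $r-1$ minima $m_j$, with $M_1<m_1<\dots<m_{r-1}<M_r$. Near each $m_j$ it is $C^3$.
- **(A2)** The kernel $K$ vanishes outside $(-1,1)$, has three bounded derivatives on $\mathbb R$, and satisfies $\int K=1$ and $\int uK(u)\,du=0$.
- **(A3)** The bandwidth $h=h_n$ tends to $0$, and $(nh^7)^{-1}$ is bounded.

The hypotheses of [3, Theorem 1] imply these, with $I=\mathbb R$. They also include a finite mean and a fourth derivative of $K$, which we do not need, and $nh^5/\log n\to\infty$, which follows from (A3). The kernel may take negative values.

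The population clusters are $C_j=(m_{j-1},m_j)$ for $j=1,\dots,r$, where $m_0=-\infty$ and $m_r=\infty$. The estimated clusters are obtained by cutting the line at the local minima of $\hat f_h$. Since $\hat f_h$ has flat stretches, this calls for a convention. Our results hold for every measurable convention with the following two properties.

- **(C1)** The estimated clusters are intervals that partition $\mathbb R$, and $\hat f_h'=0$ and $\hat f_h''\ge0$ at each finite endpoint.
- **(C2)** If $x<y$ and $\hat f_h'(x)<0<\hat f_h'(y)$, then $x$ and $y$ lie in different clusters.

The *distance in measure* between the two partitions is
$$d=1-\max\sum_{j=1}^rP(C_j\cap D_j),\tag{2.1}$$
where $D_1,\dots,D_r$ range over distinct estimated clusters, padded with empty sets if necessary. This is the distance used in [3, 4], rewritten by means of $P(C\triangle D)=P(C)+P(D)-2P(C\cap D)$. The *expected distance in measure* is $\mathrm{EDM}(h)=\mathbb E\,d$.

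For a standard normal $Z$ and $\sigma\ge0$, let $\psi(\mu,\sigma^2)=\mathbb E|\mu+\sigma Z|$. This function is 1-Lipschitz in $\mu$ and in $\sigma$, and
$$\max\{|\mu|,(2/\pi)^{1/2}\sigma\}\le\psi(\mu,\sigma^2)\le|\mu|+\sigma.\tag{2.2}$$
Write $\mu_2(K)=\int u^2K(u)\,du$, $R(K')=\int K'(u)^2du$ and
$$\tau=(nh^3)^{-1/2},\qquad w_j=\frac{f(m_j)}{f''(m_j)},\qquad \sigma_j^2=R(K')f(m_j)\tau^2 .$$
By (A3), $\tau=O(h^2)$ and $\tau=O(n^{-2/7})$. The claim of [3, Theorem 1] is that $\mathrm{EDM}(h)\sim\mathrm{AEDM}(h)$, where
$$\mathrm{AEDM}(h)=\sum_{j=1}^{r-1}w_j\,\psi\big(\tfrac12\mu_2(K)f'''(m_j)h^2,\ \sigma_j^2\big).$$

## 3 Asymptotics for the distance in measure

### 3.1 The expansion and its consequences

Mass is misclassified either because a boundary between clusters is displaced or because a new cluster appears. Call an estimated cluster *spurious* if it contains none of $M_1,\dots,M_r$. Let $S$ be the $P$-measure of the union of the spurious clusters, and put $T(h)=\mathbb E\,S$. The next result separates the two sources of error.

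**Theorem 1.** *Under (A1)–(A3),*
$$\mathrm{EDM}(h)=\mathrm{AEDM}(h)+T(h)+o(h^2).\tag{3.1}$$
*More precisely, with $\beta_j=\mathbb E\hat f_h'(m_j)$,*
$$\mathrm{EDM}(h)=\sum_{j=1}^{r-1}w_j\,\psi(\beta_j,\sigma_j^2)+T(h)+o\Big(\tau+\sum_{j=1}^{r-1}|\beta_j|\Big).\tag{3.2}$$

Spurious clusters form where the slope of $f$ is smaller than the noise in $\hat f_h'$. To control them we therefore bound the slope from below.

- **(T)** For some $c>0$ and $1\le\gamma<5/4$, the inequality $|f'|\ge cf^\gamma$ holds on $I$ outside a compact subset of $I$.

**Lemma 1.** *Assume (A1)–(A3) and (T).*

*(a) If $K\ge0$, then $T(h)=o(\tau)$, and hence $T(h)=o(h^2)$.*

*(b) If $I=\mathbb R$ and $f''(x)=O(|xf'(x)|)$ as $|x|\to\infty$, then $T(h)=o(h^2)$ whatever the sign of $K$.*

To turn (3.1) into an equivalence, $\mathrm{AEDM}(h)$ should be of exact order $h^2$. By (2.2), this is ensured by the following condition.

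- **(N)** For some $j$ we have $f(m_j)>0$, and either $\mu_2(K)f'''(m_j)\ne0$ or $nh^7$ is bounded.

In particular, (N) holds for every positive density when $h$ is of order $n^{-1/7}$, the order of the bandwidths proposed in [3]. Theorem 1 now gives the original formula at once.

**Corollary 1.** *Under (A1)–(A3) and (N), $\mathrm{EDM}(h)\sim\mathrm{AEDM}(h)$ if and only if $T(h)=o(h^2)$. In particular, the equivalence holds in both cases of Lemma 1.*

### 3.2 Some remarks

*Remark 1.* Finite normal mixtures, the models simulated in [3], satisfy $|f'(x)|\ge c|x|f(x)$ and $|f''(x)|\le Cx^2f(x)$ for large $|x|$. Lemma 1 therefore covers all such mixtures that satisfy (A1), with every kernel allowed in [3]. Condition (T) also holds with $\gamma=1$ if the tails are log-concave, or if $I$ is bounded and $f'$ stays away from zero near its ends. For Student tails with $\nu>3$ degrees of freedom it holds with $\gamma=(\nu+2)/(\nu+1)$.

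*Remark 2.* The quantity evaluated in the proof in [3] is $\sum_j\mathbb E|F(\hat m_j)-F(m_j)|$, where the $\hat m_j$ are the estimated minima. Take $\hat m_j$ to be a minimizer of $\hat f_h$ over a small fixed neighbourhood of $m_j$. Our proof then shows that this sum is $\mathrm{AEDM}(h)+o(h^2)$, with no tail condition.

The gap in [3] is the identification of the sum with $\mathrm{EDM}(h)$. It rests on the assertion that $\hat f_h$ eventually has exactly $r-1$ minima. The result cited for this, [4, Theorem 4.1], concerns compactly supported densities, and an almost sure statement gives no rate for the probability of an exception.

*Remark 3.* Formula (3.2) also covers the case where (N) fails. Whenever all $f(m_j)>0$, it gives
$$\mathrm{EDM}(h)\sim\sum_jw_j\psi(\beta_j,\sigma_j^2)+T(h).$$
Suppose in addition that $K\ge0$ is symmetric, that $f$ is symmetric near each $m_j$, and that (T) holds. Then $\beta_j=0$ for small $h$ and $T(h)=o(\tau)$, so the original equivalence holds for all bandwidths in (A3).

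However, (N) cannot simply be dropped. Let $r=2$, $K\ge0$, $f(m_1)>0$ and $h=n^{-1/12}$, and let $f'(m_1+t)$ be proportional to $t+t^4$ for small $t$. Then $\beta_1\asymp h^4$, so $\mathrm{EDM}(h)$ is at least of order $n^{-1/3}$, whereas $\mathrm{AEDM}(h)\asymp\tau=n^{-3/8}$.

*Remark 4.* The ingredients of the proof are classical.

- Bounding a kernel estimate and its derivatives through the empirical distribution function is due to Nadaraya [9] and Schuster [12].
- The sign argument that locates the critical points is the one used in [4].
- Linearizing the estimated slope around a critical point goes back to Parzen [10].
- The approximation of a mean absolute error by $\psi$ is familiar from Devroye and Györfi [5, Chapter 5].
- Azizyan, Chen, Singh and Wasserman [1] also treat low-density regions separately, in their upper bounds for a pairwise clustering risk.

## 4 Counterexamples

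The term $T(h)$ cannot be removed from Theorem 1, even for bandwidths of order $n^{-1/7}$.

**Proposition 1.** *Let $K$ satisfy (A2) and let $h=n^{-1/7}$.*

*(a) For $1<\nu\le3$, the density*
$$f(x)=c_\nu\,\frac{1+4x^2}{(1+x^2)^{(\nu+3)/2}}$$
*is a smooth, positive, bounded Morse function with two modes and a finite mean. It satisfies $\mathrm{AEDM}(h)\asymp h^2$ and, for some $c>0$ and all large $n$,*
$$T(h)\ge c\,h^{4\nu/(\nu+3)}.$$
*Hence $\mathrm{EDM}(h)/\mathrm{AEDM}(h)$ tends to infinity if $\nu<3$, and has lower limit greater than $1$ if $\nu=3$.*

*(b) There is a density satisfying (A1) and (N), with $I$ bounded, for which $\limsup\mathrm{EDM}(h)/\mathrm{AEDM}(h)=\infty$.*

With any kernel allowed in [3], part (a) meets all the hypotheses of [3, Theorem 1] and contradicts its conclusion. For $\nu=3$ we have $|f'|\asymp f^{5/4}$ in the tails, so the restriction $\gamma<5/4$ in (T) is sharp. Part (b) shows that bounded support is no substitute for a condition on the slope.

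## 5 Conclusions

The expected distance in measure has a boundary part and a tail part. The boundary part is given by the formula of Casa, Chacón and Menardi, and it follows from a normal approximation at the $r-1$ true minima. The tail part is negligible for normal mixtures and many other regular models, so for these the formula remains a sound basis for bandwidth selection. When the tails are heavy or have nearly flat stretches, the tail part can be the larger of the two.

## Appendix A. Proofs

Write $\hat f=\hat f_h$, and let $F_n$ be the empirical distribution function. The letters $c,C$ denote positive constants, independent of $n$ and $x$, that may change from line to line. Throughout, $n$ is large.

Theorem 1 uses two standard results.

- *The Dvoretzky–Kiefer–Wolfowitz inequality* [8]: $\Pr(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$ for all $t>0$.
- *The central limit theorem:* if $Y_n$ has variance $s_n^2>0$ and is a sum of independent terms uniformly bounded by $o(s_n)$, then $(Y_n-\mathbb EY_n)/s_n$ converges in law to $Z$.

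Note also that $\hat f'(x)$ is a sum of $n$ independent terms bounded by $C/(nh^2)=Ch\tau^2$, and that
$$\operatorname{Var}\hat f'(x)=\tau^2\int K'(u)^2f(x-hu)\,du-\frac1n\{\mathbb E\hat f'(x)\}^2.\tag{A.1}$$

### Proof of Theorem 1

Fix $J=[a,b]\subset I$. Inside $(a,b)$, fix disjoint closed intervals centred at the $2r-1$ critical points, on which $f''$ does not vanish. We call them *windows*. Take $J$ so large, and the windows so short, that for each $j$ the part of $C_j\cap J$ outside the windows carries more than half the mass of $C_j$.

*Step 1: one good event.* Let $G=\{\|F_n-F\|_\infty\le h^{13/4}\}$. Since $nh^{13/2}\ge cn^{1/14}$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pr(G^c)=O(1/n)$. For $x\in J$ and $k=1,2$, integration by parts gives
$$\hat f^{(k)}(x)=\int K(u)f^{(k)}(x-hu)\,du+h^{-k-1}\int K^{(k+1)}(u)\,(F_n-F)(x-hu)\,du .$$
The first term tends to $f^{(k)}(x)$ uniformly on $J$, and on $G$ the second is at most $Ch^{1/4}$ in absolute value. So there are nonrandom $\varepsilon_n\to0$ such that, on $G$,
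$$|\hat f'-f'|\le\varepsilon_n\quad\text{and}\quad|\hat f''-f''|\le\varepsilon_n\quad\text{throughout }J.\tag{A.2}$$

*Step 2: the loss on $G$.* By (A.2), $\hat f''$ has the sign of $f''$ on each window. Also, $\hat f'$ has the sign of $f'$ at the ends of the windows and on the rest of $J$. Hence $\hat f'$ has exactly one zero in each window and no other zero in $J$. The zero near $M_j$ is a nondegenerate maximum. The zero $\hat m_j$ near $m_j$ is a nondegenerate minimum, and $|\hat m_j-m_j|\le C\varepsilon_n$ because $|f'(\hat m_j)|\le\varepsilon_n$. By (C1) and (C2), the cluster endpoints in $J$ are exactly $\hat m_1,\dots,\hat m_{r-1}$.

Let $\hat C_j$ be the estimated cluster containing $M_j$. These $r$ clusters are distinct, and $\hat C_j$ holds more than half the mass of $C_j$. Thus the choice $D_j=\hat C_j$ maximizes every term of (2.1). Up to a null set, a point lies outside $\bigcup_j(C_j\cap\hat C_j)$ exactly when it lies in a spurious cluster or between $m_j$ and $\hat m_j$ for some $j$. These possibilities are disjoint, so
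$$d=S+\sum_{j=1}^{r-1}|F(\hat m_j)-F(m_j)|.$$

Apply Cauchy's mean value theorem to $F$ and $\hat f'$. Since $\hat f'(\hat m_j)=0$, there is a point $\xi_j$ between $m_j$ and $\hat m_j$ with
$$|F(\hat m_j)-F(m_j)|=\frac{f(\xi_j)}{\hat f''(\xi_j)}\,|\hat f'(m_j)|=\{w_j+o(1)\}\,|\hat f'(m_j)|.$$
By (A.2) and $|\xi_j-m_j|\le C\varepsilon_n$, the $o(1)$ is uniform on $G$.

We always have $0\le d,S\le1$ and $|\hat f'|\le Ch^{-2}$. The event $G^c$ therefore contributes $O(h^{-2}/n)=o(\tau)$ to the expectation of each of $d$, $S$ and $|\hat f'(m_j)|$. Consequently
$$\mathrm{EDM}(h)=T(h)+\sum_{j=1}^{r-1}\{w_j+o(1)\}\,\mathbb E|\hat f'(m_j)|+o(\tau).\tag{A.3}$$

*Step 3: the slope at a fixed point.* Let $s$ be the standard deviation of $\hat f'(m_j)$. Taylor's formula for $f'$ at $m_j$, together with (A.1), gives
$$\beta_j=\int K(u)f'(m_j-hu)\,du=\tfrac12\mu_2(K)f'''(m_j)h^2+o(h^2),\qquad s=\sigma_j+o(\tau).\tag{A.4}$$
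We claim that
$$\mathbb E|\hat f'(m_j)|=\psi(\beta_j,\sigma_j^2)+o(\tau).\tag{A.5}$$
If $f(m_j)=0$, then $\sigma_j=0$ and $s=o(\tau)$, so both sides are $|\beta_j|+o(\tau)$.

Otherwise $s\asymp\tau$, so $Z_n=\{\hat f'(m_j)-\beta_j\}/s$ converges in law to $Z$ by the central limit theorem. Any integrable $W$ satisfies $\mathbb E|t+W|=\int_{-\infty}^{-t}\Pr(W\le z)\,dz+\int_{-t}^\infty\Pr(W>z)\,dz$. Hence
$$\sup_{t\in\mathbb R}\big|\,\mathbb E|t+Z_n|-\mathbb E|t+Z|\,\big|\le\int|\Pr(Z_n\le z)-\Pr(Z\le z)|\,dz\longrightarrow0.$$
The convergence is dominated, because Chebyshev's inequality bounds the integrand by $\min(1,z^{-2})$. Taking $t=\beta_j/s$ gives $\mathbb E|\hat f'(m_j)|=\psi(\beta_j,s^2)+o(\tau)$, and (A.5) follows since $\psi$ is Lipschitz in $\sigma$.

Substituting (A.5) into (A.3) and using (2.2) gives (3.2). Then (3.1) follows from (A.4), the Lipschitz property of $\psi$ in $\mu$, and $\tau=O(h^2)$. ∎

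### Proof of Lemma 1

We use *Bernstein's inequality* [2, Chapter 2]: a sum $Y$ of independent centred terms bounded by $B$ satisfies $\Pr(Y\ge t)\le\exp\{-t^2/(2\operatorname{Var}Y+2Bt/3)\}$ for $t>0$.

We treat the right tail; the left one follows by reflection. Enlarge $J$ so that the inequality in (T) holds on a neighbourhood of $[b,\sup I)$, where $f$ is decreasing. Put $\rho=\tau$ in case (a) and $\rho=h^2$ in case (b), and let
$$\lambda=\rho^{4/3},\qquad A=\{x\ge b:f(x)\ge\lambda\}.$$
Then $\lambda\ge c\tau^{4/3}\ge cn^{-2/3}$, and $A$ is an interval of length at most $1/\lambda$. Since $\gamma<5/4$, the mass to the right of $A$ is at most
$$C\int_{\{x>b:\ 0<f(x)<\lambda\}}f^{1-\gamma}|f'|\le C\lambda^{2-\gamma}=o(\rho).$$
On $G$, if $\hat f'<0$ throughout $A$, then $A\subset\hat C_r$ by (C1). As $1/n=o(\rho)$, it suffices to show that $\hat f'<0$ on $A$ with probability $1-O(1/n)$.

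We first find, for each $x\in A$, a number $p$ such that
$$c\lambda\le p\le C,\qquad\mathbb E\hat f'(x)\le-cp^\gamma,\qquad\operatorname{Var}\hat f'(x)\le C\tau^2p.\tag{A.6}$$

In case (a), take $p=\int K(u)f(x-hu)\,du$. Monotonicity gives $p\ge f(x)\int_0^1K$, and $\int_0^1K>0$ because $K$ is a density with mean zero. A jump of $f$ at $\sup I$ can only be downward, so (T) and Jensen's inequality give
$$\mathbb E\hat f'(x)=\frac1h\int K\Big(\frac{x-y}h\Big)\,df(y)\le-c\int K(u)f(x-hu)^\gamma\,du\le-cp^\gamma .$$
The variance bound follows from (A.1) and the classical inequality $K'^2\le2\|K''\|_\infty K$ (see [6]). That inequality holds because $0\le K(u+t)\le K(u)+tK'(u)+t^2\|K''\|_\infty/2$ for all $t$.

In case (b), take $p=f(x)$. By (T), $(f^{-1/4})'\ge c$ on $[b,\infty)$, so $|x|\le C\lambda^{-1/4}=Ch^{-2/3}$ on $A$. The hypothesis on $f''$ then shows that $\log|f'|$ varies by $O(h^{1/3})$ over $[x-h,x+h]$. Hence $\mathbb E\hat f'(x)=\{1+o(1)\}f'(x)\le-cp^\gamma$, uniformly on $A$. For the same reason,
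$$f(x-h)-f(x)\le2\{f(x)-f(x+h)\}\le2p.$$
So $f\le3p$ on $[x-h,x+h]$, and (A.1) gives the variance bound.

Now apply Bernstein's inequality with $B=Ch\tau^2$ and $t$ a small multiple of $p^\gamma$. By (A.6) and $p^\gamma\le Cp$, there is a constant $c_1>0$ such that, for all $x\in A$,
$$\Pr\{\hat f'(x)\ge-c_1\lambda^\gamma\}\le\exp(-c\tau^{-2}\lambda^{2\gamma-1})\le\exp(-c\tau^{-2(5-4\gamma)/3}).$$
Since $\tau=O(n^{-2/7})$, this bound decays faster than any power of $n$. With probability $1-O(1/n)$, therefore, $\hat f'<-c_1\lambda^\gamma$ at all $O(n^3)$ points $b+in^{-2}$, $i\in\mathbb Z$, that lie in $A$. Over a distance $n^{-2}$, the function $\hat f'$ changes by at most $Ch^{-3}n^{-2}=O(1/n)=o(\lambda^\gamma)$. So on the same event $\hat f'<0$ throughout $A$. ∎

### Proof of Proposition 1

Here $\tau=h^2$. Suppose that $x_n>b$ and that the standard deviation $s_n$ of $\hat f'(x_n)$ satisfies
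$$\mathbb E\hat f'(x_n)=O(s_n),\qquad h\tau^2=o(s_n).\tag{A.7}$$
By the central limit theorem, $\Pr\{\hat f'(x_n)>0\}$ stays away from zero. On $G$ we have $b\in\hat C_r$ and $\hat f'(b)<0$. If also $\hat f'(x_n)>0$, then by (C2) the half-line $[x_n,\infty)$ is covered by spurious clusters. Therefore
$$T(h)\ge c\{1-F(x_n)\}.\tag{A.8}$$
The same argument applies along a subsequence.

(a) With $q=(\nu+3)/2\in(2,3]$,
$$f'(x)=2c_\nu\,x\,\{4-q-4(q-1)x^2\}\,(1+x^2)^{-q-1}.$$
This function has exactly three zeros, all simple: a minimum of $f$ at $0$ and two maxima. As $x\to\infty$, we have $f(x)\asymp x^{-\nu-1}$ and $|f'(x)|\asymp x^{-\nu-2}$. In particular the mean is finite. Condition (N) holds, so $\mathrm{AEDM}(h)\asymp h^2$.

Take $x_n=\tau^{-2/(\nu+3)}$. Then $\mathbb E\hat f'(x_n)=O(x_n^{-\nu-2})$, and (A.1) gives
$$s_n\asymp\tau x_n^{-(\nu+1)/2}=x_n^{-\nu-2}=\tau^2x_n.$$
Thus (A.7) holds, and (A.8) gives $T(h)\ge cx_n^{-\nu}=ch^{4\nu/(\nu+3)}$. The claims about the ratio follow from (3.1).

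(b) Start from a density $f_0$ satisfying (A1), with $I$ bounded and $f_0(m_1)>0$. Choose disjoint compact intervals $I_k\subset(M_r,\sup I)$ of positive length that tend to $\sup I$, and let $y_k$ be their midpoints. Choose an increasing sequence $n_k$ such that $h_k=n_k^{-1/7}$ satisfies
$$h_k\le|I_k|/4,\qquad n_kh_kf_0(y_k)\ge k,\qquad kh_k^2\le\int_{\sup I_k}^\infty f_0,$$
and such that both numbers $f_0(y_k)(1\pm h_k^3)$ lie strictly between the values of $f_0$ at the ends of $I_k$.

We can then alter $f_0$ in the interior of each $I_k$, keeping it $C^2$ with negative derivative, so that it equals $f_0(y_k)\{1-h_k^2(x-y_k)\}$ for $|x-y_k|\le h_k$. Normalizing the result gives a density $f$ that satisfies (A1) and (N).

For $n=n_k$ and $x_n=y_k$ we have $\mathbb E\hat f'(y_k)=-\tau f(y_k)$, and (A.1) gives $s_n^2\sim R(K')\tau^2f(y_k)$. Since $f$ is bounded and $nhf(y_k)\to\infty$, condition (A.7) holds. By (A.8), $T(h)\ge ckh^2$ at $n=n_k$, while $\mathrm{AEDM}(h)\asymp h^2$. The claim follows from (3.1). ∎
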